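# Fully dynamic approximation schemes for the multi-period bounded set-up knapsack problem and single-item lot-sizing

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multi-Period Bounded Set-up Knapsack Problem (MBSKP) extends the Bounded Set-up Knapsack Problem by releasing the capacity over time. Its covering counterpart is the single-item Capacitated Lot-Sizing Problem (CLSP). This paper shows that the optimal values of both problems can be maintained within relative error $\varepsilon$ while periods are inserted, deleted and changed, without relaxing any capacity or demand. Suppose that there are at most $n$ periods, that the data are integers of magnitude at most $U$, and that $n$, $U$ and $\varepsilon$ are fixed in advance. For MBSKP, an update takes time polynomial in $\log(nU)$ and $1/\varepsilon$. For CLSP with arbitrary non-negative monotone production, holding and backlogging costs, it takes $n^{o(1)}$ time and cost evaluations whenever $\log(nU)/\varepsilon=n^{o(1)}$. The same bounds hold for queries about any sub-horizon and any initial capacity or stock. Both schemes are deterministic, and the bounds hold in the worst case. They also apply to weighted tardy jobs on one machine and to source location on a fixed tree of any height.

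*Keywords:* Knapsack problems; Lot-sizing; Dynamic programming; Approximation schemes; Dynamic algorithms

## 1. Introduction

An instance of the Bounded Set-up Knapsack Problem (BSKP) consists of a capacity and $n$ item types. Each type has a value and a weight per copy, a bound on the number of copies, and a set-up value and set-up weight that count once if the type is used. McLay and Jacobson [15] give dynamic programming algorithms for BSKP and a fully polynomial-time approximation scheme (FPTAS) with running time $O(n/\varepsilon^2)$. They close by pointing to the need for methods that can handle large instances.

This paper considers the two forms that BSKP takes when decisions are spread over time. In the Multi-Period Bounded Set-up Knapsack Problem (MBSKP), each period releases some capacity and offers an item type, and unused capacity is carried forward. In the Capacitated Lot-Sizing Problem (CLSP), each period has a demand and offers a bounded lot with a set-up cost and a unit cost, and stock is carried at a price. Both problems are NP-hard [7,15]. Plans of this kind are revised whenever an order or a price changes, and any scheme that starts afresh needs $\Omega(n)$ time per revision.

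The main contribution is that starting afresh is unnecessary. Let the data be integers of magnitude at most $U$, fix $n$, $U$ and $\varepsilon$ in advance, and let $P=\lceil\log_2(4nU)\rceil/\varepsilon$. A period can be inserted, deleted or changed, and the optimal value of any sub-horizon can be estimated within relative error $\varepsilon$, in worst-case time

- $P^{O(1)}$ for MBSKP (Theorem 1), and
- $P^{O(1)}2^{O(\sqrt{\log n\log P})}$ for CLSP with arbitrary non-negative monotone costs that can be evaluated in $P^{O(1)}$ time (Theorem 2).

Writing out a corresponding solution takes $n$ times as long. No update time sublinear in $n$ appears to have been published for either problem, even for 0-1 items without set-ups.

The static problems have been studied extensively. Knapsack schemes range from that of Ibarra and Kim [13] to the nearly quadratic ones in [2,14] and the reduction to $(\min,+)$-convolution in [3]. Faaland [6] introduces the multi-period knapsack problem, and Gao et al. [8] give FPTASs for its 0-1 version. That version is equivalent to selecting on-time jobs on one machine; see also Gens and Levner [9]. Van Hoesel and Wagelmans [19] give the first FPTAS for CLSP, and Chubanov et al. [4] and Ng et al. [16] treat arbitrary monotone costs.

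The closest work is on dynamic algorithms. Eberle et al. [5] and Henzinger et al. [11] maintain a single-period knapsack with polylogarithmic update time. The framework in [11] covers many monotone dynamic programs, but its update time grows with the depth of the recursion, which is $n$ for the problems studied here. For example, it gives $\tilde O(h^3/\varepsilon^2)$ update time for source location on a tree of height $h$. Corollary 2 removes the dependence on $h$ when the tree is fixed and its demands and capacities change.

The obstacle is that an interval of periods cannot be summarized by a short list of solutions (see Section 2). The schemes below nevertheless store short lists, computed as if timing did not matter. A query identifies the few places where timing may matter and examines only those. The trimming of lists and the rounding of monotone functions are standard [1,10,11,13], and the portals in Section 5 are in the spirit of Thorup's distance oracles [18]. The new ingredients are Lemmas 3–5.

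Section 2 formulates the problems, and Section 3 describes the list computations. Section 4 presents the scheme for MBSKP. Section 5 presents the scheme for CLSP and two applications. Section 6 concludes.

## 2. Problem formulation

There are at most $n\ge2$ periods at any time, $U\ge 2$, and $1/\varepsilon\ge2$ is an integer. Let $\Lambda=\lceil\log_2(4nU)\rceil$, so that $P=\Lambda/\varepsilon$. An *update* inserts, deletes or replaces the period at a given position.

In MBSKP, period $t$ has capacity $c_t$, value $v_t$, set-up value $u_t$, weight $w_t$, set-up weight $s_t$ and bound $b_t$. These are non-negative integers, and each of $c_t$, $b_t$, $s_t+b_tw_t$ and $u_t+b_tv_t$ is at most $U$. For an interval $J=\{p,\dots,q\}$ and an integer initial capacity $I\ge0$, define

$$Z_J(I)=\max\ \sum_{t\in J}(v_tx_t+u_ty_t)\tag{1}$$

$$\text{subject to }\sum_{j=p}^{t}(w_jx_j+s_jy_j)\le I+\sum_{j=p}^{t}c_j,\quad t\in J,\tag{2}$$

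$$y_t\le x_t\le b_ty_t,\quad x_t\in\mathbb Z,\quad y_t\in\{0,1\},\quad t\in J.\tag{3}$$

Constraints (2) prevent capacity from being used before it is released. By (3), the vector $x$ determines $y$. Several item types share a period when the later ones have $c_t=0$, so BSKP is a special case. A query asks for $Z_J(I)$. This function is nondecreasing in $I$ and constant for $I\ge nU$, so queries may assume $I\le nU$.

In CLSP, period $t$ has an integer demand $d_t$ with $|d_t|\le U$, a bound $b_t\le U$, and three cost functions:

- a nondecreasing production cost $f_t$ with values in $\{0,\dots,U\}$;
- a nondecreasing holding cost $h_t$ with values in $\{0,\dots,U\}\cup\{\infty\}$;
- a nonincreasing backlogging cost $g_t$ with values in $\{0,\dots,U\}\cup\{\infty\}$.

Each function can be evaluated in $P^{O(1)}$ time. The set-up case has $f_t(0)=0$ and $f_t(x)=u_t+v_tx$ for $x>0$. A *stock* is an integer in $[-U,U]$. For stocks $I$ and $I'$, define

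$$C_J(I,I')=\min\ \sum_{t\in J}\big(f_t(x_t)+h_t(I_t)+g_t(I_t)\big)\tag{4}$$

$$\text{subject to } I_t\le I_{t-1}+x_t-d_t,\quad t\in J,\tag{5}$$

$$I_{p-1}=I,\quad I_q\ge I',\quad x_t\in\{0,\dots,b_t\},\quad I_t\in\{-U,\dots,U\}.\tag{6}$$

A solution of finite cost is called a *plan*, and $C_J(I,I')=\infty$ if there is none. A query asks for $C_J(I,I')$. This function is nonincreasing in $I$ and nondecreasing in $I'$. For empty $J$ it is $0$ if $I\ge I'$ and $\infty$ otherwise. Extend the stock costs to all integers by setting $(h_t,g_t)=(\infty,0)$ above $U$ and $(h_t,g_t)=(0,\infty)$ below $-U$.

Constraints (5) allow stock to be discarded. This does not change the classical problem, in which $I=I'=0$, $d_t\ge0$, $\sum_t d_t\le U$, $h_t$ vanishes on non-positive stocks and $g_t$ vanishes on non-negative stocks. Indeed, a plan is a flow, and it decomposes into paths from production either to a demand or to waste, where final stock counts as waste. Deleting the paths to waste gives equality in (5), increases no $x_t$, and moves every $I_t$ toward zero.

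The following instance of MBSKP shows the obstacle. Let $c_t=2$, and let period $t$ offer one item of value $1$ and weight $10n+t$. From initial capacity $10n-t$ with $1\le t<n$, at most one item fits, and item $t$ is the lightest that does. If a later item of value $1$ needs exactly the remaining capacity, any other choice loses half of the optimum. A list of solutions that serves all initial capacities therefore needs $n-1$ members.

## 3. Dynamic programming with lists

The periods are stored in order at the leaves of a balanced tree of height at most $H$, in which each node has at most $M$ children. A node is identified with its interval of periods. Let $\eta\in(0,1]$ be an accuracy parameter.

A *vector* on $J=\{p,\dots,q\}$ is any choice of $x_t\in\{0,\dots,b_t\}$ for $t\in J$, feasible or not. Its net effect up to period $t$ is

$$Q_t(x)=\sum_{j=p}^t(c_j-w_jx_j-s_jy_j)\ \text{ in MBSKP},\qquad Q_t(x)=\sum_{j=p}^t(x_j-d_j)\ \text{ in CLSP}.$$

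Write $Q(x)=Q_q(x)$. In MBSKP, let $V(x)$ be the value of $x$, and let $R(x)=\max\{0,-\min_tQ_t(x)\}$ be the least initial capacity from which $x$ is feasible. In CLSP, let $F(x)=\sum_tf_t(x_t)$, and let

$$h_x(S)=\sum_{t\in J}h_t(S+Q_t(x)),\qquad g_x(S)=\sum_{t\in J}g_t(S+Q_t(x)).$$

These are the stock costs of following $x$ from $S$ without discarding anything.

**Lemma 1.** *Each node $J$ can store a list $X_J$ of vectors with the properties below. The list is computed from the lists of its children, or from the data of a leaf, in $(MHP/\eta)^{O(1)}$ time.*

(a) *In MBSKP, $X_J$ contains the zero vector. Every vector $x^*$ on $J$ has a representative $x\in X_J$ with $Q(x)\ge Q(x^*)$ and $V(x)\ge(1-\eta)V(x^*)$. The numbers $V(x)$, $Q(x)$ and $R(x)$ are stored.*

(b) *In CLSP, every vector $x^*$ on $J$ has a representative $x\in X_J$ with $Q(x)\ge Q(x^*)$ and $F(x)\le(1+\eta)F(x^*)$. The numbers $F(x)$ and $Q(x)$ are stored, together with monotone step functions satisfying $h_x\le\hat h_x\le(1+\eta)h_x$ and $g_x\le\hat g_x\le(1+\eta)g_x$.*

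**Proof.** Let $\gamma=\eta/(2MH)$. To *round* a number is to raise it to the next power of $1+\gamma$, leaving $0$ and $\infty$ unchanged. Only $O(\Lambda/\gamma)$ rounded values occur. To *trim* a list is to keep one vector of largest $Q$ for each rounded value of $V$ or $F$. In MBSKP, ties favor the zero vector.

At a leaf, the trimmed list and the rounded stock costs are found by binary search. At an internal node, append the children one at a time. Each time, form all concatenations $x=(x',x'')$, stored as pairs of pointers, and trim. The quantities $V$, $F$ and $Q$ add, and $R(x)=\max\{R(x'),R(x'')-Q(x')\}$. The function $\hat h_x(S)$ is obtained by rounding $\hat h_{x'}(S)+\hat h_{x''}(S+Q(x'))$, and $\hat g_x$ is obtained likewise.

Each period takes part in at most $MH$ such steps, and $(1+\gamma)^{MH}\le1+\eta$. □

Binary search will also be applied to tests that need not be monotone. If the left end of an integer interval passes a test, *bisection* finds a point that passes and is either the right end or followed by a point that fails. Hence, if all points up to $S$ pass, the result is at least $S$. The mirror image of this statement is used as well.

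A *$\rho$-estimator* for an interval $J$ of CLSP returns, for any stocks $I$ and $I'$, a number between $C_J(I,I')$ and $\rho\,C_J(I,I')$.

**Lemma 2.** *Let $J$ be the union of $m$ consecutive intervals that have $\rho$-estimators, where $\rho\le2$. For fixed $I$, one can compute a monotone step function of $I'$ that lies between $C_J(I,I')$ and $(1+\eta)\rho\,C_J(I,I')$. This takes $(mP/\eta)^{O(1)}$ operations and estimator calls. The same holds with $I'$ fixed and $I$ variable.*

**Proof.** Round to powers of $1+\gamma$, where $\gamma=\eta/(4m)$. A state $(k,S)$ asserts that stock at least $S$ can be reached at cost at most $k$. Start with $(0,I)$ and process the intervals in order.

For each state $(k,S)$ and each rounded value $\ell\le12nU$, bisect on $S'$ with the test that the estimate for $(S,S')$ is at most $\ell$. Unless $-U$ fails, this creates a correct state $(k+\ell,S')$. Suppose that a plan crosses the interval from a stock at most $S$ to the stock $S^*$ at cost $z$. If $\ell\ge\rho z$, then every stock up to $S^*$ passes, so $S'\ge S^*$.

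After each interval, round the costs and keep the largest stock for each cost. The total loss is a factor $\rho(1+\gamma)^{2m}\le(1+\eta)\rho$. The required function maps $I'$ to the least cost of a final state with stock at least $I'$.

For fixed $I'$, process the intervals backward. A state then asserts that cost $k$ suffices from stock $S$, and smaller stocks are preferred. □

## 4. Fully dynamic approximation scheme

This section presents the scheme for MBSKP, labeled $F_K(\varepsilon)$. It uses an AVL tree, so $M=2$ and $H=2\Lambda$. Let $\eta=\varepsilon/(7(H+2))$. Besides $X_J$, a node $J$ of height $j$ stores a step function $\tilde Z_J$ with

$$\lambda_jZ_J\le\tilde Z_J\le Z_J,\qquad\text{where }\lambda_j=1-7(j+1)\eta.\tag{7}$$

The basic operation estimates the optimal value $Z$ of a union of at most $2H$ consecutive nodes, given an initial capacity $I\le nU$. It makes one run for each *scale* $\Delta\in\{1,2,4,\dots,2^\Lambda\}$, with

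$$\theta=\eta\Delta/\Lambda,\qquad\delta=\eta\theta,\qquad N=2H(1+\Lambda/\eta^2),\qquad\kappa=\eta\Delta/N.$$

A run keeps a list $L$ of states $(k,S)$, where $k$ is a value and $S\ge0$ is a remaining capacity. It starts with $L=\{(0,I)\}$, applies Algorithm 1 to the given nodes from left to right, and returns the largest value in $L$. The run is abandoned, and returns $0$, if it makes more than $N$ calls or creates a value above $\Delta$. The estimate is the largest result over all scales.

**Algorithm 1** Visit($J$)

> $z=\max\{k:(k,S)\in L\}$ and $z'=\max\{k+\tilde Z_J(S):(k,S)\in L\}$
>
> **if** $J$ is a leaf or $z'\le z+\delta$ **then** (*jump*)
>
> > Replace $L$ by one state for each $(k,S)\in L$ and $x\in X_J$ with $S+Q(x)\ge0$, namely
> >
> > $(k+V(x),\ S+Q(x))$ if $S\ge R(x)$, and
> >
> > $(\min\{k+V(x),z\},\ S+Q(x))$ if $S<R(x)$.
>
> **else** (*split*)
>
> > Visit the left child, visit the right child, and add $(z',0)$ to $L$.
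>
> **end if**
>
> Keep only one state of largest value and, for each value of $\lfloor k/\kappa\rfloor$, one state of largest $S$.

The lists have $P^{O(1)}$ states, so an estimate takes $P^{O(1)}$ time. Note that a jump uses $x$ even when $x$ is infeasible. The next lemma justifies this.

**Lemma 3.** *Suppose that $\lambda Z_J\le\tilde Z_J\le Z_J$ at the given nodes and their descendants, where $6\eta\le\lambda\le1-\eta$. Then the estimate lies between $(\lambda-6\eta)Z$ and $Z$.*

**Proof.** *Upper bound.* Call $(k,S)$ *valid* if some feasible solution on the periods processed so far has value at least $k$ and leaves capacity at least $S$. The states $(z',0)$ are valid by the assumption on $\tilde Z_J$, and jumps with $S\ge R(x)$ clearly preserve validity.

Consider a jump with $S<R(x)$, and let $\tau$ be the last period with $S+Q_\tau(x)<0$. Take a solution for the state of value $z$, pack nothing in $J$ through period $\tau$, and follow $x$ afterward. Its remaining capacity at $\tau$ is non-negative and thus exceeds $S+Q_\tau(x)$. At each later period $t$ it is therefore at least $S+Q_t(x)\ge0$. This solution is feasible, has value at least $z$, and leaves at least $S+Q(x)$. Hence all states are valid, and no value exceeds $Z$.

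*Number of calls.* The case $Z=0$ is now settled, so consider the scale with $Z\le\Delta\le2Z$. The largest value in $L$ never decreases, because $X_J$ contains the zero vector. A split raises it by more than $\delta$. Nodes of equal depth are disjoint, so there are at most $\Delta/\delta=\Lambda/\eta^2$ splits at each depth. The run thus makes at most $N$ calls and is not abandoned.

*Lower bound.* The nodes at which jumps occur partition the periods. Fix an optimal solution, and follow a state $(k,S)$ whose capacity exceeds the remaining capacity of that solution by a *surplus* $\alpha\ge0$. Initially $\alpha=0$. At a jump over $J$, let $x^*$ be the optimal vector restricted to $J$, and let $x$ be its representative. Then $S+Q(x)\ge S+Q(x^*)\ge0$. There are three cases.

1. If $S\ge R(x)$, use $x$. The value grows by at least $\lambda V(x^*)$, and the surplus does not decrease. This case always applies at a leaf.

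2. If $S<R(x)$ and $V(x^*)>\theta$, again use $x$. Since $J$ is an internal node that was not split, $z\ge z'-\delta\ge k+\lambda V(x^*)-\delta$. The value therefore grows by at least $\lambda V(x^*)-\delta$, and the surplus does not decrease. This case occurs at most $\Delta/\theta$ times.

3. If $S<R(x)$ and $V(x^*)\le\theta$, use the zero vector. For some $\tau$,
$$S+Q_\tau(x)<0\le S-\alpha+Q_\tau(x^*),$$
so the total weight of $x$ exceeds $\alpha$. The total weight of $x^*$ is at least as large, because $Q(x)\ge Q(x^*)$. Omitting $x^*$ thus raises the surplus to at least $2\alpha+1$.

The last line of Algorithm 1 loses at most $\kappa$ in value and does not reduce the surplus. The surplus is an integer that never exceeds $2nU$, so Case 3 occurs at most $\Lambda$ times. The final value is therefore at least

$$\lambda Z-\frac{\Delta}{\theta}\,\delta-\Lambda\theta-N\kappa=\lambda Z-3\eta\Delta\ge(\lambda-6\eta)Z.\qquad\square$$

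**Theorem 1.** *Under the assumptions of Section 2, $F_K(\varepsilon)$ performs each update of MBSKP in $P^{O(1)}$ worst-case time. Within the same time it returns, for any $J$ and $I$, a number between $(1-\varepsilon)Z_J(I)$ and $Z_J(I)$. A feasible solution of at least that value can be written out in $nP^{O(1)}$ time.*

**Proof.** An update changes the subtrees of $O(H)$ nodes, whose data are recomputed from the bottom up. Lemma 1 gives $X_J$. At a leaf, $\tilde Z_J(I)=\max\{V(x):x\in X_J,\ R(x)\le I\}$ satisfies (7).

Consider a node of height $j\ge1$. Lemma 3, applied to its two children, estimates $Z_J(I)$ within the factor $\mu=\lambda_{j-1}-6\eta\ge1/2$. For each level $\ell=(1+\eta)^i/2\le nU$ with $i\ge0$, test whether the estimate at $I$ is at least $\ell$. If $I=nU$ passes, mirrored bisection on $[0,nU]$ gives a passing point $I_\ell$. Let $\tilde Z_J(I)$ be the largest $\ell$ with $I_\ell\le I$, or $0$ if there is none.

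Since $Z_J$ is monotone, $\tilde Z_J\le Z_J$. If $\mu Z_J(I)\ge\ell$, then all points from $\min\{I,nU\}$ onward pass, so $I_\ell\le I$. Hence $\tilde Z_J\ge\mu Z_J/(1+\eta)\ge\lambda_jZ_J$, which is (7).

A query interval is a union of at most $2H$ nodes. Lemma 3 answers the query within the factor $\lambda_H-6\eta\ge1-\varepsilon$.

To write out a solution, trace the final state backward as in the proof of validity. A state $(z',0)$ is expanded by repeating the estimate at the relevant point $I_\ell$ of its node. Each node is expanded at most once. □

## 5. Extension to the capacitated lot-sizing problem

The proof of Lemma 3 relies on a surplus that can be kept for free. Holding costs and storage limits rule this out. The scheme for CLSP, labeled $F_L(\varepsilon)$, rests instead on an inequality that separates three tasks: getting through an interval from a given stock, ending it with a given stock, and producing enough in total.

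**Lemma 4.** *If $x$ is a vector on $J$ with $Q(x)\ge I'-I$, then*

$$C_J(I,I')\le C_J(I,-U)+C_J(U,I')+F(x).$$

**Proof.** Assume that the right side is finite. Let $(x^1_t,I^1_t)$ and $(x^2_t,I^2_t)$ be optimal plans for its first two terms. Start from $I$, produce $\bar x_t=\max\{x_t,x^1_t,x^2_t\}$, and keep

$$I_t=\min\{I_{t-1}+\bar x_t-d_t,\ \max\{I^1_t,I^2_t\}\}.$$

By induction, $I_t\ge I^1_t$. Hence $g_t(I_t)\le g_t(I^1_t)$. Moreover, $h_t(I_t)\le h_t(I^1_t)+h_t(I^2_t)$ and $f_t(\bar x_t)\le f_t(x_t)+f_t(x^1_t)+f_t(x^2_t)$. This gives the cost bound.

If nothing is ever discarded, the final stock is $I+Q(\bar x)\ge I'$. Otherwise $I_t\ge I^2_t$ in some period, and by induction in every later period. The final stock is again at least $I'$. □

Fix an integer $D$ with $1\le D\le\Lambda$, and let $B=\lceil n^{1/D}\rceil$ and $\eta=\varepsilon/(240D)$. The periods are stored in a $(B,2B)$-tree [12], so $M=2B$ and $H=D$. Every node maintains its list $X_J$ and an estimator.

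Consider a node $J$ with children $1,\dots,m$, each having a $\rho$-estimator with $\rho\le2$. *Boundary* $i$ is the end of child $i$, and boundary $0$ is the start of $J$. Write $C_i$, $C_{\le i}$ and $C_{>i}$ for the cost functions of child $i$, of the first $i$ children, and of the remaining children. Let $X_i$ be the list of child $i$, and let $\rho'=(1+\eta)\rho$. For each scale $\Delta\in\{1,2,4,\dots,2^\Lambda\}$, now put

$$\theta=\eta\Delta,\qquad\delta=\eta^2\Delta,\qquad\kappa=\eta^3\Delta.$$

The estimator for $J$ has a preprocessing phase, which is repeated whenever its subtree changes, and three query phases.

**Preprocessing phase.** For each scale and each child $i$, find an entry threshold $a_i$ and an exit threshold $a'_i$ such that, for all stocks $S$,

$$C_i(S,-U)\le2\delta\ \text{ if }S\ge a_i,\qquad C_i(S,-U)>\delta\ \text{ if }S<a_i,\tag{8}$$

$$C_i(U,S)\le2\delta\ \text{ if }S\le a'_i,\qquad C_i(U,S)>\delta\ \text{ if }S>a'_i.\tag{9}$$

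They are obtained by bisection with the test that the child's estimate is at most $2\delta$. A failed test means that the true cost exceeds $\delta$, so (8) and (9) follow from the monotonicity of $C_i$. If the starting point of the bisection fails, set $a_i=U+1$ or $a'_i=-U-1$, respectively.

The following integers are called *portals*, provided that they lie in $[-U,U]$:

- at boundary $i-1$, the thresholds $a_i$ of all scales, and every $r$ with $\hat h_x(r)<\hat h_x(r+1)$ for some $x\in X_i$;
- at boundary $i$, the thresholds $a'_i$ of all scales, and every $r+Q(x)$ with $x\in X_i$ and $\hat g_x(r)<\hat g_x(r-1)$.

For each portal $S$ at boundary $i$, use Lemma 2 to store step functions

$$\mathrm{In}_{i,S}(I)\ \text{ for }C_{\le i}(I,S),\qquad\mathrm{Out}_{i,S}(I')\ \text{ for }C_{>i}(S,I').$$

Each is an upper bound that is accurate within the factor $\rho'$. By convention, $\mathrm{In}_{i,U+1}=\mathrm{Out}_{i,-U-1}=\infty$.

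**Look-up phase.** Given a query $(I,I')$, let $E$ be the minimum of $\mathrm{In}_{i,S}(I)+\mathrm{Out}_{i,S}(I')$ over all portals. The next two phases are run once for each scale.

**Marking phase.** Make two passes over the children, each starting with $\zeta=0$.

- For $i=1,\dots,m$: if $\mathrm{In}_{i-1,a_i}(I)>\zeta+\delta$, mark child $i$ and add $\delta$ to $\zeta$.
- For $i=m,\dots,1$: if $\mathrm{Out}_{i,a'_i}(I')>\zeta+\delta$, mark child $i$ and add $\delta$ to $\zeta$.

Abandon the scale if more than $8/\eta^2$ children are marked.

**Dynamic programming phase.** States have the same meaning as in Lemma 2. Start with $(0,I)$ and process the children in order.

At a marked child, round the costs up to multiples of $\kappa$ and keep the largest stock for each cost. Then call the child's estimator as in Lemma 2, with $\ell$ ranging over the multiples of $\kappa$ up to $3\Delta$.

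At an unmarked child $i$, the estimator is not called. First, for each state $(k,S)$ and each portal $r<S$ at boundary $i-1$, add the state $(k,r)$. Then replace each state $(k,S)$ by the following states, for all $x\in X_i$:

$$\big(k+F(x)+\hat h_x(S)+\hat g_x(S),\ S+Q(x)\big),\tag{10}$$

$$\big(k+F(x)+4\delta,\ \min\{S+Q(x),a'_i\}\big)\quad\text{if }S\ge a_i.\tag{11}$$

After every child, round the costs up to multiples of $\eta\Delta/m$. Delete the states with cost above $3\Delta$ or stock below $-U$, and keep the largest stock for each cost. The result of the scale is the least cost of a final state with stock at least $I'$.

The estimate is the minimum of $E$ and the results of all scales, rounded down to an integer. Empty minima are $\infty$.

**Lemma 5.** *This procedure is a $(1+40\eta)\rho$-estimator for $J$.*

**Proof.** Let $z=C_J(I,I')$. State (10) is attained by following $x$. State (11) is attained by Lemma 4, (8) and (9). Since also $E\ge z$, the estimate is at least $z$.

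Assume that $z$ is finite, and let $\Delta$ be the least scale with $\Delta\ge z$. It will be shown that the estimate is at most

$$\max\{\rho'(z+7\theta),\ (1+5\eta)\rho z+17\eta\Delta\}.\tag{12}$$

If $z\ge1$, then $\Delta\le2z$ and (12) is at most $(1+40\eta)\rho z$. If $z=0$, then (12) is below $1$ and the estimate is $0$. It therefore suffices to prove (12), and one may assume that

$$E>\rho'(z+7\theta).\tag{13}$$

Fix an optimal plan. Let $S_i$ be its stock at boundary $i$, and let $z_i$ be its cost in child $i$.

*Step 1: few children are marked.* After child $i$ of the forward pass,

$$\zeta\le\rho'\,C_{\le i}(I,-U).\tag{14}$$

The right side is nondecreasing in $i$, so only a child marked in this pass needs attention. Let $\zeta$ be the value before that child, and consider any plan from $I$ through child $i$. If it enters the child with stock at least $a_i$, it has already paid at least $\mathrm{In}_{i-1,a_i}(I)/\rho'>(\zeta+\delta)/\rho'$. Otherwise it has paid at least $\zeta/\rho'$ by induction, and it pays more than $\delta$ in the child by (8). This proves (14).

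Similarly, after child $i$ of the backward pass,

$$\zeta\le\rho'\,C_{>i-1}(U,I').\tag{15}$$

Here a plan that leaves a marked child with stock at most $a'_i$ must still pay more than $(\zeta+\delta)/\rho'$. Any other plan pays more than $\delta$ in the child by (9), and at least $\zeta/\rho'$ afterward.

Each pass thus marks at most $\rho'z/\delta\le4/\eta^2$ children, and the scale is not abandoned.

*Step 2: every unmarked child satisfies $S_{i-1}\ge a_i$ and $S_i\le a'_i$.* Since child $i$ is unmarked, (14) gives

$$\mathrm{In}_{i-1,a_i}(I)\le\rho'(z_1+\dots+z_{i-1})+\delta.$$

In particular, $a_i$ is a portal. If $S_{i-1}<a_i$, then $\mathrm{Out}_{i-1,a_i}(I')\le\rho'(z_i+\dots+z_m)$. Hence $E\le\rho'z+\delta$, contrary to (13).

Likewise, (15) gives $\mathrm{Out}_{i,a'_i}(I')\le\rho'(z_{i+1}+\dots+z_m)+\delta$, so $a'_i$ is a portal. If $S_i>a'_i$, then $\mathrm{In}_{i,a'_i}(I)\le\rho'(z_1+\dots+z_i)$, which gives the same contradiction.

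*Step 3: in an unmarked child, every state with stock $S\ge S_{i-1}$ yields a state with stock at least $S_i$, at an added cost of at most $(1+5\eta)z_i$.* Let $x^*$ be the optimal production vector in the child, and let $x$ be its representative. Then $S_i\le S_{i-1}+Q(x)$. If $z_i\ge\theta$, then $4\delta\le4\eta z_i$, and by Step 2 the state (11) is as required.

Now let $z_i<\theta$. Let $\bar x$ be the componentwise maximum of $x$ and $x^*$, so that $F(\bar x)\le F(x)+F(x^*)\le3\theta$. Define

$$S^-=S_i-Q(\bar x),\qquad S^+=S_{i-1}+Q(\bar x)-Q(x).$$

Then $S^-\le S_{i-1}\le S^+$. Since $\bar x\ge x^*$ and $\bar x\ge x$, constraints (5) show that the optimal stock $I_t$ in each period of the child satisfies

$$S^-+Q_t(x)\ \le\ S_i-\big(Q(\bar x)-Q_t(\bar x)\big)\ \le\ I_t\ \le\ S_{i-1}+Q_t(\bar x)\ \le\ S^++Q_t(x).$$

Thus $h_x(S^-)$ and $g_x(S^+)$ are at most the optimal plan's holding and backlogging costs in the child, and

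$$F(x)+\hat h_x(S^-)+\hat g_x(S^+)\le(1+\eta)z_i.\tag{16}$$

Suppose that $\hat h_x(S^-)<\hat h_x(S_{i-1})$. Then $\hat h_x(r)<\hat h_x(r+1)$ for some $r$ with $S^-\le r<S_{i-1}$. The stock $r'=\max\{r,a_i\}$ is a portal at boundary $i-1$. It satisfies $a_i\le r'\le S_{i-1}$ and $S_i-r'\le Q(\bar x)$. Lemma 4 and Step 2 give $C_i(r',S_i)\le4\delta+3\theta\le7\theta$. The optimal plan can therefore be routed through this portal at an added cost of at most $7\theta$, contrary to (13).

Suppose next that $\hat g_x(S^+)<\hat g_x(S_{i-1})$. Then $\hat g_x(r)<\hat g_x(r-1)$ for some $r$ with $S_{i-1}<r\le S^+$. The stock $r'=\min\{r+Q(x),a'_i\}$ is a portal at boundary $i$. It satisfies $S_i\le r'\le a'_i$ and $r'-S_{i-1}\le Q(\bar x)$. Hence $C_i(S_{i-1},r')\le7\theta$, which again contradicts (13).

It follows that (16) holds with $S_{i-1}$ in place of both $S^-$ and $S^+$. Let $\bar S$ be the largest stock not above $S$ with $\hat h_x(\bar S)=\hat h_x(S_{i-1})$. Then $\bar S\ge S_{i-1}$, and $\bar S$ is either $S$ or a portal. The state (10) formed from $\bar S$ is as required.

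*Step 4: total error.* Follow a state whose stock at each boundary $i$ is at least $S_i$. An unmarked child adds at most $(1+5\eta)z_i$ to its cost, and a marked child adds at most $\rho z_i+2\kappa$. The terms $2\kappa$ sum to at most $16\eta\Delta$, and the roundings after the children add at most $\eta\Delta$. The cost is thus at most $\max\{\rho,1+5\eta\}z+17\eta\Delta\le3\Delta$. The state is never deleted, and (12) follows. □

**Theorem 2.** *Under the assumptions of Section 2, and for every integer $D$ with $1\le D\le\Lambda$, $F_L(\varepsilon)$ performs each update of CLSP in worst-case time*

$$T=n^{O(1/D)}P^{O(D)}.$$

*Within the same time it returns, for any $J$, $I$ and $I'$, a number between $C_J(I,I')$ and $(1+\varepsilon)C_J(I,I')$. If this number is finite, a plan of at most that cost can be written out in $nT$ time. The choice $D=\lceil\sqrt{\log n/\log P}\,\rceil$ gives $T=P^{O(1)}2^{O(\sqrt{\log n\log P})}$.*

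**Proof.** At a leaf $t$, round $h_t$ up to powers of $1+\eta$. For each $x$ in the leaf's list, try as final stock the number $I+x-d_t$ and the right end of each step of the rounded function. Keep only candidates in $[I',I+x-d_t]$, and return the least cost. This is a $(1+\eta)$-estimator. To see this, replace the optimal quantity by its representative, and raise the optimal stock as far as possible within its step.

By Lemma 5 and induction, a node of height $j$ has a $(1+40\eta)^{j+1}$-estimator. The condition $\rho\le2$ holds throughout, because $(1+40\eta)^{D+2}\le e^{\varepsilon/2}\le1+\varepsilon$. A query interval is a union of $O(BD)$ nodes, so Lemma 2 answers the query within the factor $1+\varepsilon$.

An estimate calls only the estimators of marked children. There are $O(\Lambda)$ scales and $O(\eta^{-2})$ marked children per scale. Each marked child requires $O(\eta^{-6})$ bisections of $O(\Lambda)$ steps. The number of calls is therefore $O(\Lambda^2\eta^{-8})=P^{O(1)}$, which does not depend on $B$. The other work at a node takes $(BP)^{O(1)}$ time. Hence an estimate takes $B^{O(1)}P^{O(D)}$ time in total.

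An update changes the subtrees of $O(D)$ nodes. Preprocessing one node, like answering one query, takes $(BP)^{O(1)}$ operations and estimates. This gives the bound $T$.

Finally, the plan behind an estimate consists, in each child, of a stored vector, a plan behind one child estimate, or the combination in Lemma 4 of a stored vector and two such plans. Each node is thus asked for at most $2^D$ plans, and this factor is absorbed in $P^{O(D)}$. □

Two applications follow. The first concerns jobs with processing times $p_t$, weights $\omega_t$ and due dates $\tau_t$, all non-negative integers of size at most $U$, on one machine without release dates.

**Corollary 1.** *Under insertions and deletions of jobs, the maximum weight of on-time jobs can be maintained within the factor $1-\varepsilon$ in $P^{O(1)}$ time per update. The minimum weight of tardy jobs can be maintained within the factor $1+\varepsilon$ in time $T$ per update.*

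**Proof.** Order the jobs by due date, with $\tau_0=0$. A set of jobs can be on time exactly when it is on time in this order.

For the first claim, give period $t$ the capacity $\tau_t-\tau_{t-1}$ and one item of weight $p_t$ and value $\omega_t$. For the second, let $d_t=p_t-(\tau_t-\tau_{t-1})$ and $b_t=p_t$. Charge $\omega_t$ for any positive production, make holding free, and forbid negative stock. Inserting or deleting a job affects at most two periods. □

Now let the periods be the $n$ vertices of a fixed rooted tree, and replace (5) by

$$I_t\le x_t-d_t+\sum_{j\text{ a child of }t}I_j.$$

Then $I_t$ is the flow from $t$ to its parent. This model contains fixed-charge flow and source location on trees. For source location, opening a source costs $1$, and the stock costs are $0$ within the edge capacity and $\infty$ outside it, with capacity $0$ at the root.

**Corollary 2.** *On a fixed tree of any height, the minimum cost can be maintained within the factor $1+\varepsilon$ in time $T$ per change to the data of a vertex.*

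**Proof.** Decompose the tree into heavy paths [17], so that the route from any vertex to the root meets at most $\Lambda$ paths. Treat each path, read upward, as a horizon with initial stock $0$. Apply Theorem 2 to it with parameters $2n$, $6nU$ and $\varepsilon/(2\Lambda)$, keeping the original stock limits through infinite costs.

For the path with top vertex $j$, Lemma 2 gives a nondecreasing step function $E_j(S)$ that estimates the cost of achieving $I_j\ge S$. Represent this subtree by an extra period just before the parent of $j$. That period has demand $U$, no stock costs, and production cost $\lfloor E_j(x-U)\rfloor$ for those $x\in\{0,\dots,2U\}$ where this is finite. If there is no such $x$, give the period infinite stock costs instead.

A change requires one update and one use of Lemma 2 on each of at most $\Lambda$ paths. The errors multiply to at most $(1+\varepsilon/(2\Lambda))^\Lambda\le1+\varepsilon$. □

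## 6. Conclusions

The multi-period forms of BSKP have dynamic programs of depth $n$, and their intervals admit no short list of solutions. Their optimal values can nevertheless be maintained to any fixed accuracy, in time polylogarithmic in $nU$ for MBSKP and in $n^{o(1)}$ time for CLSP with monotone costs and $\log U=n^{o(1)}$. In both schemes a query descends into a subinterval only when a certified bound on the optimum advances there, and this can happen only a few times.

The exponents of $P$ are large and have not been optimized. For single-period 0-1 knapsack, the algorithm of Henzinger et al. [11] remains faster. Two questions are left open: whether CLSP admits update time $P^{O(1)}$, and whether Corollary 2 extends to trees whose edges are inserted and deleted.
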